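# THE BERRY–ESSEEN EXPONENT OF SYMMETRIC STATISTICS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

We determine how fast the distribution function of a normalized symmetric statistic with fixed canonical kernels must approach that of its limit, a sum of multiple Wiener integrals. If the order is finite and the kernels have third moments, the error is $O(n^{-1/6})$, however large the order is. The exponent cannot be raised, even for bounded kernels and order three. With random signs and fourth moments, the best exponent is $1/4$. In contrast, there are statistics of infinite order, with bounded kernels decreasing as fast as we please, whose error is not $O(n^{-a})$ for any $a>0$.

*Key words and phrases.* Symmetric statistic, multiple Wiener integral, rate of convergence, U-statistic.

## 1. Outline of results.

**1.1** Consider independent observations $X_1,X_2,\dots$ with a common distribution $\nu$ on a measurable space $\mathscr X$. A *kernel* of order $k\ge1$ is a symmetric function $h_k\in L^2(\nu^k)$ which is canonical, that is, has integral zero in each variable. Let $H$ consist of the sequences $h=(h_0,h_1,\dots)$, with $h_0$ a constant and $h_k$ a kernel of order $k$, for which $\sum\|h_k\|_2^2/k!<\infty$. Put

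$$Y_n(h)=\sum_k n^{-k/2}\sum_{a_1<\dots<a_k\le n}h_k(X_{a_1},\dots,X_{a_k}),\qquad W(h)=\sum_k\frac{I_k(h_k)}{k!},\tag{1.1}$$

where $I_k$ is the multiple Wiener integral over $(\mathscr X,\nu)$. Define $Z_\lambda(h)$ like $Y_n(h)$, with the factors $\lambda^{-k/2}$ and an independent Poisson sample size of mean $\lambda$. We say that $h$ has *order at most* $m$ if $h_k=0$ for $k>m$.

Dynkin and Mandelbaum [5], extending Rubin and Vitale [17], proved that $Y_n(h)$ and $Z_\lambda(h)$ tend in law to $W(h)$ for all $h\in H$. We ask how far this can be made quantitative. The error is measured by

$$\Delta_n(h)=d_K(Y_n(h),W(h)),\qquad d_K(\xi,\eta)=\sup_x|P\{\xi\le x\}-P\{\eta\le x\}|.$$

**1.2** Quadratic limits are well understood. Bentkus and Götze [2] obtained an Edgeworth approximation with error $O(n^{-1})$, under moment conditions, when $h_2$ has at least nine nonzero eigenvalues. Liu, Liu, Shao, Shi and Xu [15] treated U-statistics with a fixed kernel and third moments whose first nonconstant Hoeffding component has order two and $r$ nonzero eigenvalues. They found the optimal rate $n^{-\min(r,3)/6}$.

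For arbitrary order $m$, the general bounds known to us that need no nondegeneracy condition combine Lindeberg's method with the Carbery–Wright inequality, as in [16]. Under third moments, Huang, Austern and Orbanz [10] obtain in this way the rate $n^{-1/(6m+2)}$. For even $m$, they also construct polynomials of degree $m$, with distributions varying with $n$, for which the error is at least $cn^{-1/(6m)}$. One might therefore expect the exponent to tend to zero as the order grows. In the setting of [5], where $\nu$ and $h$ are fixed, it does not.

**1.3** Given a measure preserving involution $x\mapsto\bar x$ of $\mathscr X$, call a function *odd* if it changes sign when any one argument $x$ is replaced by $\bar x$. The statistics with random signs in [5, (1.10)] have odd kernels $\beta_1\cdots\beta_kh(x_1,\dots,x_k)$ on $\mathscr X\times\{-1,1\}$. We fix one of two meanings of the word *admissible*:

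**1.3.A** $2<p\le3$, and a kernel is admissible if it belongs to $L^p$.

**1.3.B** $2<p\le4$, and a kernel is admissible if it is odd and belongs to $L^p$.

**THEOREM 1.** *Let $H_0$ be a finite-dimensional linear space of sequences of finite order with admissible kernels. There is a constant $C$ such that, for all $h\in H_0$ and $n,\lambda\ge1$,*

$$\Delta_n(h)\le Cn^{1/p-1/2},\qquad d_K(Z_\lambda(h),W(h))\le C\lambda^{1/p-1/2}.\tag{1.2}$$

*In particular, for every $h$ of finite order, $\Delta_n(h)=O(n^{-1/6})$ if the kernels are in $L^3$, and $\Delta_n(h)=O(n^{-1/4})$ if they are odd and in $L^4$.*

No rank, eigenvalue or smoothness condition is imposed. The constant depends on $H_0$, and not only on the order and the norms of the kernels. The construction in subsection 2.10 shows that this cannot be avoided.

**1.4** The next two theorems show that the exponents cannot be raised and that finiteness of the order cannot be dropped. We write $\nu(\phi)=\int\phi\,d\nu$.

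**THEOREM 2.** *Let $\nu(\phi)=0$ and $\nu(\phi^2)=1$.*

*(a) If $\phi$ is bounded and $W(h)=I_1(\phi)^3$, then*
$$\liminf n^{1/6}\Delta_n(h)\ge|2\nu(\phi^3)|^{1/3}/\sqrt{2\pi}.$$

*(b) If $\phi$ is bounded and odd, $|\phi|$ is not a.e. constant, and $W(h)=I_1(\phi)^2$, then $\liminf n^{1/4}\Delta_n(h)>0$.*

*(c) If $\phi$ is odd, $\nu\{|\phi|>t\}\sim ct^{-q}$ with $c>0$ and $2<q<4$, and $W(h)=I_1(\phi)^2$, then $\liminf n^{1/2-1/q}\Delta_n(h)>0$.*

Thus the exponent for $\Delta_n$ in (1.2) is best possible for every $p$, both in 1.3.A and in 1.3.B. The quadratic examples are elementary, and for $p=3$ a finer version of (c) is in [15]. Example (a) needs no heavy tails: a biased coin is enough. So no moment assumption improves $n^{-1/6}$.

**THEOREM 3.** *Let $\nu$ be Lebesgue measure on $[0,1]$ and $\bar x=1-x$. For any positive numbers $\varepsilon_k$ there is $h\in H$, with odd kernels and $|h_k|\le\varepsilon_k$ for all $k$, such that $\limsup n^a\Delta_n(h)=\infty$ for every $a>0$.*

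**1.5** Since (1.2) is uniform over $H_0$, the kernels may carry coefficients depending on $n$. Let $U_n$ be the U-statistic of a fixed symmetric function in $L^3(\nu^m)$. Its Hoeffding decomposition is $U_n=Y_n(h^{(n)})$, where $h^{(n)}_k=n^{k/2}\binom nk^{-1}h_k$ and the $h_k$ are fixed kernels in $L^3$. With $(n)_k=n(n-1)\cdots(n-k+1)$, Theorem 1 gives

$$d_K\Big(U_n,\ h_0+\sum_{k=1}^m\frac{n^{k/2}}{(n)_k}I_k(h_k)\Big)=O(n^{-1/6}).$$

The coefficients are $n^{-k/2}(1+O(1/n))$. This is a quantitative form of the expansion [5, 1.4.A], valid for every degree of degeneracy.

Example (a) mixes the orders one and three. We do not decide whether $1/6$ can be raised when $h$ consists of a single bounded kernel of arbitrary order.

**1.6** Here is the idea of the proof of Theorem 1. We write $W(h)-x=F(Q)$, where $F$ is a polynomial and $Q$ is a finite vector of multiple integrals with a smooth distribution (subsections 2.1–2.3).

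Put $\delta=n^{1/p-1/2}$. For a given sample, $T_n:W(h)\mapsto Y_n(h)$ is a linear functional with $T_n1=1$. Its central moments $T_n(Q-T_nQ)^\alpha$ turn out to be of order at most $\delta^{|\alpha|}$ (subsections 2.5, 2.6). So $T_n$ acts like a perturbation of size $\delta$ in the *argument* of $F$.

A perturbation of the *value* of $F$ by $\delta$ can change its sign on a set of volume $\delta^{1/m}$. A perturbation of the argument can do so, locally, only on a set of volume $O(\delta)$. This is why $m$ disappears from the exponent. A Cameron–Martin formula for samples (subsection 2.4) handles the dependence between the perturbation and the point being perturbed.

**1.7** Several ideas are borrowed. Kane [13] represented a Gaussian polynomial approximately as a polynomial in well distributed ones, and compared polynomials with their derivatives. This gave an improved invariance principle for fair signs, under a regularity hypothesis on the representation. The generators in Lemma 1 are chosen as in the theory of strength of polynomials [1], [6]. Lemma 2 is a real multilinear relative of the universality theorems of [14] and [3], and its differentiation argument follows [4].

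The differencing in Lemma 3 is Weyl's, used for symmetric statistics by Götze [7]. The estimate (2.7) is of the kind used for permutation mixtures in [8]. The rotation argument in subsection 2.8 comes from [12]. Standard facts on multiple integrals (the product, Mehler and Cameron–Martin formulas, and hypercontractivity) can be found in [11].

## 2. Proofs.

**2.1** In subsections 2.1–2.8 we fix $H_0$ and a bound $m$ for the orders of its elements. Constants $C$ may depend on $\nu$, $p$ and $H_0$. We may assume that $n$ is large. Note that $n^{-1/4}\le\delta\le1$.

Let $\mathscr E$ be the space of *elementary* functions: those with finitely many values and mean zero which, in case 1.3.B, are also odd. For a kernel $g$, we denote by $g[u_1,\dots,u_j]$ the result of integrating $j$ of its variables against $u_1\nu,\dots,u_j\nu$. We write $g[u^j]$ if all the $u$'s are equal. If $g$ is admissible and the $u$'s are elementary, the result is admissible or constant.

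Let $\mathscr A$ be the space of all $W(h)$ of finite order with admissible kernels. The product formula expresses a product of multiple integrals as a sum of multiple integrals. There is one term for each way of pairing some variables belonging to different factors, and the paired variables are identified and integrated out. By the Cauchy–Schwarz inequality and $p\ge2$, the resulting symmetrized kernels are admissible. Hence $\mathscr A$ is an algebra.

Define $T_nW(h)=Y_n(h)$. If $\sum^*$ denotes summation over ordered tuples of distinct indices not exceeding $n$, then

$$T_nI_k(f)=n^{-k/2}{\sum}^*f(X_{a_1},\dots,X_{a_k}).\tag{2.1}$$

Neither side changes when $f$ is symmetrized.

Call an admissible kernel *decomposable* if it is a finite sum of symmetrized tensor products of two admissible kernels of positive orders. In order one, only $0$ is decomposable.

**LEMMA 1.** *There are admissible kernels $g_1,\dots,g_r$, of orders $1\le d_l\le m$, with the following properties.*

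**2.1.A** *No nontrivial linear combination of the $g_l$ of a given order is decomposable.*

**2.1.B** *Every $W(h)$, $h\in H_0$, is a polynomial of degree at most $m$ in $Q=(Q_1,\dots,Q_r)$, where $Q_l=I_{d_l}(g_l)$.*

PROOF. In the space of admissible kernels of order $k$, choose an algebraic complement $\mathscr C_k$ of the decomposable ones. The multiple integral of a tensor product equals the product of the two multiple integrals, up to an element of $\mathscr A$ of lower order. By induction on $k$, every element of $\mathscr A$ of order at most $k$ is therefore a polynomial of degree at most $k$ in finitely many $I_j(g)$ with $g\in\mathscr C_j$, $j\le k$. Apply this to a basis of $H_0$. For each $j$, take a basis of the span of those $g\in\mathscr C_j$ which occur. ∎

If $r=0$, Theorem 1 is trivial. Assume $r\ge1$.

**2.2** Property 2.1.A implies that each $g_l$ contains arbitrarily large diagonal forms.

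**LEMMA 2.** *Fix $l$ and a positive integer $B$, and put $d=d_l$. There are $u^j_a\in\mathscr E$, $j\le d$, $a\le B$, such that for every $l'$ with $d_{l'}=d$,*

$$g_{l'}[u^1_{a_1},\dots,u^d_{a_d}]=\begin{cases}1&\text{if }l'=l\text{ and }a_1=\dots=a_d,\\0&\text{otherwise.}\end{cases}\tag{2.2}$$

PROOF. Let $A=B+rB^{d-1}$. To an array $u=(u^j_a)_{j\le d,\,a\le A}$ of elementary functions assign the finite array

$$\Theta(u)=\big(g_{l'}[u^1_{a_1},\dots,u^d_{a_d}]\big)_{d_{l'}=d,\ a_1,\dots,a_d\le A}.$$

We claim that the range of $\Theta$ has an interior point.

Take $u$ at which the differential of $\Theta$ has maximal rank, and suppose that this differential is not surjective. Choose a finite-dimensional space of arrays which contains $u$ and on which the differential at $u$ already has this rank. By the constant rank theorem, there is a smooth function $\Psi$, defined near $\Theta(u)$ and with nonzero gradient there, such that $\Psi\circ\Theta=0$ near $u$ in this space.

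The same identity holds near $u$ in every larger finite-dimensional space. Indeed, the local image of the larger space is a manifold of the same dimension, and the smaller space is mapped into it by a submersion.

Choose $b=(b_1,\dots,b_d)$ such that the partial derivatives $c_{l'}$ of $\Psi$ at $\Theta(u)$ in the coordinates $(l',b)$ are not all zero. For arbitrary $w_1,\dots,w_d\in\mathscr E$, replace each $u^j_{b_j}$ by $u^j_{b_j}+t_jw_j$. Apply $\partial^d/\partial t_1\cdots\partial t_d$ to $\Psi\circ\Theta$ at $t=0$.

The chain rule gives a sum over the partitions of $\{1,\dots,d\}$. The partition with one block contributes $\sum c_{l'}g_{l'}[w_1,\dots,w_d]$. Every other term is a constant, independent of the $w$'s, times a product of at least two factors, one for each block. Each factor is some $g_{l'}$ evaluated at the $w_j$ of that block and at fixed members of $u$.

Hence $\sum c_{l'}g_{l'}$, plus a finite sum of tensor products of admissible kernels of lower positive orders, is orthogonal to all $w_1\otimes\dots\otimes w_d$. This function is centered in each variable, and odd in case 1.3.B, so it vanishes. After symmetrization this contradicts 2.1.A. The claim follows.

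Regard an interior point of the range as a family of at most $r$ multilinear forms on $(\mathbb R^A)^d$. Choose $B$ independent vectors in each of the first $d-1$ factors. The requirement that all the forms vanish on all tuples of these vectors imposes at most $rB^{d-1}$ linear conditions on the last argument. So it is met by $B$ independent vectors.

Add to the $l$th form $\varepsilon$ times a form which takes the diagonal values (2.2) on the chosen vectors. For small $\varepsilon>0$ the new family equals $\Theta(u')$ for some $u'$. Take the linear combinations of the members of $u'$ prescribed by the chosen vectors, and divide those with $j=1$ by $\varepsilon$. This gives (2.2). ∎

**2.3** Apply Lemma 2 to every $l$, with $B=(r+4)2^{m+2}(2m)^{m-1}$. Let $e_1,\dots,e_M$ be an orthonormal basis of the span of all the functions obtained, and put $\phi_z=\sum z_be_b$ for $z\in\mathbb R^M$. Let $D$ be a ball about $0$, of radius at most $1$, such that $|\phi_z|\le1/2$ for $z\in D$.

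Let $V$ be the random vector made up of $S=(I_1(e_1),\dots,I_1(e_M))$ and all the integrals $I_{d_l-j}(g_l[e_{b_1},\dots,e_{b_j}])$ with $0\le j<d_l$. We write $v$ for a point of the Euclidean space in which $V$ lies, and $s$ for the part of $v$ corresponding to $S$.

The shift of the Gaussian random measure by $\phi_z\nu$ turns $Q_l$ into

$$\Phi_l(z,V)=\sum_{j=0}^{d_l}\binom{d_l}jI_{d_l-j}(g_l[\phi_z^j]).\tag{2.3}$$

Here $\Phi_l(z,v)$ is the form $g_l[\phi_z^{d_l}]$ plus terms which are linear in $v$ and of lower degree in $z$.

Fix a smooth probability density $w_0$ supported in $D$. Put
$$w(z,s)=w_0(z)e^{-z\cdot s-|z|^2/2},$$
and let $\mu_v$ be the image of the measure $w(z,s)\,dz$ under $z\mapsto\Phi(z,v)\in\mathbb R^r$. Its total mass is at most $e^{|s|}$. The Cameron–Martin formula, averaged over $z$, gives

$$P\{Q\in\Gamma\}=E\mu_V(\Gamma)\quad\text{for Borel sets }\Gamma.\tag{2.4}$$

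**LEMMA 3.** *The measure $\mu_v$ is supported in a ball about $0$ of radius $C(1+|v|)$. It has a density which is $C^3$ in $v$ and whose $v$-derivatives of orders $0$ to $3$ are bounded by $Ce^{2|s|}(1+|v|)^C$.*

PROOF. The first assertion is clear. A $v$-derivative of order at most $3$ of the Fourier transform of $\mu_v$ is a sum of terms $t^\beta J$, where $|\beta|\le3$,

$$J=\int a(z)e^{it\cdot\Phi(z,v)}dz,$$

and $a$ is $w(\cdot,s)$ times a fixed polynomial. Each $z$-derivative of $a$ is $O(e^{2|s|})$. Let $|t|$ denote the maximum norm. By Fourier inversion it is enough to prove

$$|J|\le Ce^{2|s|}(1+|v|)^C|t|^{-r-4}\quad\text{for }|t|\ge1.\tag{2.5}$$

Put $\epsilon_d=(2m)^{1-d}$. Among the indices $l$ with $|t_l|\ge|t|^{\epsilon_{d_l}}$, take one for which $d=d_l$ is largest. Let
$$\theta=|t|^{-\epsilon_d/(2m)}(1+|v|)^{-1},\qquad \tau=d!\,\theta^dt_l.$$
Then

$$\theta|t_{l'}|(1+|v|)\le1\ \text{ if }d_{l'}>d,\qquad|\tau|\ge|t|^{\epsilon_m/2}(1+|v|)^{-m}.\tag{2.6}$$

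For $y=(y^1,\dots,y^d)\in(\mathbb R^B)^d$, define $Uy\in\mathbb R^M$ by $\phi_{Uy}=\sum y^j_au^j_a$, with the functions of (2.2). Substitute $z+\theta Uy$ for $z$ in $J$, and average over $y$ with a fixed smooth density of compact support. We get

$$J=\int dz\int b(y)e^{i\psi(y)}dy,$$

where $z$ ranges over a fixed bounded set, $\psi(y)=\sum_{d_{l'}\le d}t_{l'}\Phi_{l'}(z+\theta Uy,v)$, and $b$ contains all the other factors.

The function $b$ is supported in a fixed compact set. By the first part of (2.6), each of its derivatives is $O(e^{2|s|})$. By (2.2), $\psi$ equals $\tau\sum_ay^1_a\cdots y^d_a$ plus monomials which omit at least one of the groups $y^j$.

We claim that the inner integral is $O(e^{2|s|}|\tau|^{-B/2^{m+1}})$. For $d=1$ this follows by integration by parts.

For $d\ge2$, divide $b$ by the standard normal density. The quotient has a Fourier transform of $L^1$ norm $O(e^{2|s|})$. So it suffices to bound $Ee^{i\psi(\zeta)}$ for a standard normal vector $\zeta$, after an arbitrary linear function has been added to $\psi$. Apply the Cauchy–Schwarz inequality once for each of the $d$ groups. The resulting $d$-fold difference removes every monomial which omits a group. Hence

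$$|Ee^{i\psi(\zeta)}|^{2^d}\le\big(E\exp(i2^{d/2}\tau\xi_1\cdots\xi_d)\big)^B,$$

where the $\xi_j$ are independent standard normal variables. Integrating out $\xi_1$ and using $e^{-x^2/2}\le|x|^{-1/2}$, we see that the last expectation lies between $0$ and $C|\tau|^{-1/2}$. This proves the claim. Now (2.5) follows from (2.6) and the choice of $B$. ∎

**2.4** We next imitate the shift on the sample. Put $\ell=\lfloor\sqrt n\rfloor$ and $N=n-\ell$. For $z\in D$, let $E_z$ denote integration of each of $X_{N+1},\dots,X_n$ with respect to the probability measure $(1+\phi_z)\nu$, with $X_1,\dots,X_N$ held fixed.

For a nonnegative function $\xi$ of the sample, which may also depend continuously on $z$, put

$$\bar E\xi=E\sup_{z\in D}E_z\xi.$$

By Fatou's lemma the supremum can be restricted to a countable dense set, so it is measurable. The functional $\bar E$ is monotone and subadditive, and $(\bar E\xi^u)^{1/u}$ increases with $u>0$.

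**LEMMA 4.** *(a) If $\xi$ is a symmetric function of $X_1,\dots,X_n$, $|\xi|\le1$ and $z\in D$, then*
$$\big|E\xi-E\big[e^{-z\cdot T_NS-|z|^2/2}E_z\xi\big]\big|\le Cn^{-1/2}.$$

*(b)* $\quad\bar E\,|T_nQ-\Phi(z,T_NV)|^2\le Cn^{-1/2}.$

PROOF. (a) Let $c_a=-\ell/N$ for $a\le N$ and $c_a=1$ for $N<a\le n$. Then $\sum c_a=0$ and $\sum c_a^2\le2\ell$. Hence $|\prod(1+c_a\zeta)|\le e^{\ell|\zeta|^2}$ for complex $\zeta$. By Cauchy's estimate, the coefficient $\pi_k$ of $\zeta^k$ in this product satisfies $\pi_k^2\le(2e\ell/k)^k$. Also $\pi_1=0$.

Let $L$ be the symmetrization of $\prod_{a\le n}(1+c_a\phi_z(X_a))$. By orthogonality and $\binom nk\ge(n/k)^k$,

$$E(L-1)^2=\sum_{k=2}^n\pi_k^2\,|z|^{2k}\Big/\binom nk\le\sum_{k\ge2}(2e\ell/n)^k\le C/n.\tag{2.7}$$

Since $\xi$ is symmetric, $E[L\xi]=E[\Lambda E_z\xi]$, where $\Lambda=\prod_{a\le N}(1-\ell\phi_z(X_a)/N)$.

We have $\ell/\sqrt N=1+O(n^{-1/2})$. Expansion of the logarithm therefore shows that $\log\Lambda$ differs from $-z\cdot T_NS-|z|^2/2$ by $O(n^{-1/2})$ in $L^2$. The exponentials of both quantities are bounded in $L^2$: we have $E\Lambda^2=(1+\ell^2|z|^2/N^2)^N\le C$, and Hoeffding's inequality [9] for bounded summands gives

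$$Ee^{2|T_NS|}\le C.\tag{2.8}$$

The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)$ completes the proof of (a).

(b) Write $g=g_l$ and $d=d_l$. Sorting (2.1) by the number $j$ of indices greater than $N$, we have

$$T_nQ_l=\sum_{j=0}^d\binom djn^{-j/2}\sum^*_{a_1,\dots,a_j>N}G_j(X_{a_1},\dots,X_{a_j}),$$

where
$$G_j(x)=n^{-(d-j)/2}\sum^*_{b_1,\dots,b_{d-j}\le N}g(x,X_{b_1},\dots,X_{b_{d-j}}).$$

Since $g$ is canonical, the $E_z$-mean of the $j$th term equals the $j$th term of $\Phi_l(z,T_NV)$ multiplied by
$$(\ell)_j\,n^{-j/2}(N/n)^{(d-j)/2}=1+O(n^{-1/2}).$$
So the bias is at most $Cn^{-1/2}(1+|T_NV|)$, and $E|T_NV|^2\le C$.

Summands with disjoint sets of indices are independent under $E_z$. Hence, for $j\ge1$, the $E_z$-variance of the $j$th term is at most $Cn^{-j}\ell^{2j-1}\int G_j^2\,d\nu^j$, for every $z$. By orthogonality, $E\int G_j^2\,d\nu^j\le C$. ∎

**2.5** We need a moment inequality for sums whose terms may fail to be integrable. For $0<q_1\le\dots\le q_k\le2$, let $\|f\|_{\mathbf q}$ be obtained from $f(x_1,\dots,x_k)$ by taking the $L^{q_k}(\nu)$ norm in $x_k$, then the $L^{q_{k-1}}(\nu)$ norm in $x_{k-1}$, and so on.

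**LEMMA 5.** *Suppose that $\|f\|_{\mathbf q}<\infty$ and that $f$ has integral zero in each variable $x_t$ for which $q_t>1$. Then, for $0<u\le\min(1,q_1)$,*

$$\Big(\bar E\Big|{\sum}^*f(X_{a_1},\dots,X_{a_k})\Big|^u\Big)^{1/u}\le Cn^{1/q_1+\dots+1/q_k}\|f\|_{\mathbf q},$$

*where $C$ depends only on $\mathbf q$. The same holds if the indices are confined to a subset of $\{1,\dots,n\}$.*

PROOF. We may take $u=\min(1,q_1)$. Since $1+\phi_z\le2$, every index $a$ satisfies

$$\bar E\xi\le2\int\bar E\big(\xi|_{X_a=x}\big)\,\nu(dx).\tag{2.9}$$

We use induction on $k$, the case $k=0$ being trivial. If $q_1\le1$, apply the subadditivity of $|\cdot|^{q_1}$ to the sum over $a_1$. Then use (2.9) and the induction hypothesis for $f(x,\cdot)$, with the index $a_1$ deleted.

Now let $q_1>1$, so that $f$ is centered in all its variables. For disjoint index sets $J_1,\dots,J_k$ we have, under the original probability,

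$$\Big\|\sum_{a_1\in J_1,\dots,a_k\in J_k}f(X_{a_1},\dots,X_{a_k})\Big\|_{q_1}\le2^k\prod_t|J_t|^{1/q_t}\,\|f\|_{\mathbf q}.\tag{2.10}$$

To see this, recall the inequality of von Bahr and Esseen [18]: $E|\sum\xi_a|^q\le2\sum E|\xi_a|^q$ for independent centered $\xi_a$ and $1\le q\le2$. Apply it to the sum over $a_1$, conditionally on the other observations. Then fix $X_{a_1}=x$, raise the exponent from $q_1$ to $q_2$ by Jensen's inequality, and repeat.

Split $\sum^*$ according to the set $K$ of positions $t$ with $a_t>N$. The indices in these positions can be chosen in at most $\ell^{|K|}\le\prod_{t\in K}n^{1/q_t}$ ways. For each choice, the remaining sum $\xi$ satisfies $\bar E|\xi|\le2^kE|\xi|$.

If $K$ contains all positions, then $E|\xi|\le\|f\|_{\mathbf q}$. Otherwise, colour the indices up to $N$ independently and uniformly with the positions outside $K$. This expresses $\xi$ as a constant, at most $k^k$, times an average of sums of the form (2.10) in which $|J_t|=1$ for $t\in K$. The lemma follows. ∎

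**2.6** We come to the main estimate. For a multi-index $\alpha$, the expression $T_n(Q-y)^\alpha$ is a polynomial in $y\in\mathbb R^r$ with random coefficients. Let $M_\alpha$ be its value at $y=T_nQ$. Thus $M_0=1$, and $M_\alpha=0$ for $|\alpha|=1$.

**LEMMA 6.** *If $2\le|\alpha|\le m$, then $\bar E|M_\alpha|^{2/|\alpha|}\le C\delta^2$.*

PROOF. Put $j=|\alpha|$ and relabel the factors of $Q^\alpha$ as $Q_1,\dots,Q_j$, repetitions being allowed. Then

$$M_\alpha=\sum_{J\subset\{1,\dots,j\}}(-1)^{j-|J|}\,T_n\Big(\prod_{l\in J}Q_l\Big)\prod_{l\notin J}T_nQ_l.\tag{2.11}$$

Call the arguments of the kernels $g_1,\dots,g_j$ *legs*. A *diagram* $\gamma$ is a partition of the legs in which no block contains two legs of one factor, and in which some of the two-element blocks are declared *closed*. All other blocks are *open*.

Suppose that $\gamma$ has $k$ open blocks. Form $f_\gamma(x_1,\dots,x_k)$ from $g_1\otimes\dots\otimes g_j$ as follows. Identify the variables in each block, and integrate out those of the closed blocks. Then, for each open block of size two, subtract the mean in its variable. Put

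$$U_\gamma=n^{-L_0/2}{\sum}^*f_\gamma(X_{a_1},\dots,X_{a_k}),$$

where $L_0$ is the number of legs in open blocks. Let $L$ be the number of legs in open blocks of size at least two. We show that

$$M_\alpha=\sum_\gamma c_\gamma U_\gamma,\qquad|c_\gamma|\le C\delta^{(j-L)_+},\qquad\bar E|U_\gamma|^{2/j}\le C\delta^{2L/j}.\tag{2.12}$$

Since $2/j\le1$, these three statements prove the lemma.

*The expansion.* Fix $J$. Expand $\prod_{l\in J}Q_l$ by the product formula, and regard its pairs as closed blocks. Apply (2.1), multiply by the remaining factors of (2.11), and sort the terms by the pattern of coinciding indices. This produces all partitions of the unpaired legs in which a block has at most one leg from the factors in $J$ taken together, and at most one from each other factor.

In the variable of each new block of size two, write the function as its centered part plus its mean. Declare the block open in the first case and closed in the second. If $c$ blocks are closed in this way and $k$ blocks remain open, the $c$ free indices can be chosen in $(n-k)_c$ ways, and their legs carry the factor $n^{-c}$. We obtain the first statement of (2.12), with

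$$c_\gamma=\sum_J(-1)^{j-|J|}\chi(J)\prod_{i=0}^{c(J)-1}\Big(1-\frac{k+i}n\Big).\tag{2.13}$$

Here $\chi(J)$ is $1$ if each open block has at most one leg from the factors in $J$, and $0$ otherwise. The number $c(J)$ counts the closed blocks which do not have both legs in factors from $J$.

*The coefficients.* Consider the terms of (2.13) as polynomials in the indicators $1_J(1),\dots,1_J(j)$. The alternating sum annihilates every polynomial of degree less than $j$. The function $\chi$ involves at most $L$ indicators, and so has degree at most $L$. The function $c(J)$ has degree at most two.

The coefficient of $(-n)^{-b}$ in the product is the $b$th elementary symmetric function of $k,\dots,k+c-1$. By Newton's identities, it is a polynomial in $c$ of degree at most $2b$. Hence only the powers $n^{-b}$ with $L+4b\ge j$ survive. Since $n^{-1/4}\le\delta$, the second statement follows.

*The sums.* Arrange the open blocks by decreasing size $b_t$, and put $q_t=\min(2,p/b_t)$. If a variable enters $b$ factors of a product and $q\le p/b$, Hölder's inequality bounds the $L^q$ norm in that variable by the product of the $L^p$ norms. We apply this first to the closed variables, with $q=1$, and then to $x_k,\dots,x_1$. It shows that, before centering, $\|f_\gamma\|_{\mathbf q}\le\prod\|g_l\|_p$. Each centering at most doubles this quantity, by Minkowski's inequality, because the exponents of its variable and of all later ones exceed $1$.

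The function $f_\gamma$ is centered in every variable with $q_t>1$. For $b_t=1$ this holds because the kernels are canonical, and for $b_t=2$ by construction. The only other possibility is $b_t=3<p$. Then we are in case 1.3.B, and $f_\gamma$ is odd in $x_t$.

So Lemma 5 applies with $u=2/j$. Together with the normalization of $U_\gamma$, a block of size one contributes $n^{-1/2}n^{1/2}=1$. A block of size $b\ge2$ contributes $n^{-b/2}n^{b/p}=\delta^b$. This gives the third statement. ∎

**2.7** We prove the first inequality in (1.2). Two routine estimates are needed; their proofs are in the Appendix.

**2.7.A** If $F\ne0$ is a polynomial of degree at most $m$ on $\mathbb R^r$ and
$$\Gamma_t=\Big\{y:|F(y)|\le\sum_{1\le|\alpha|\le m}t^{|\alpha|}|\partial^\alpha F(y)|\Big\},\qquad t\ge0,$$
then $\Gamma_t\cap[-R,R]^r$ has volume at most $CtR^{r-1}$, where $C$ depends only on $m$ and $r$.

**2.7.B** If $\|G\|_{C^3}$ denotes the supremum of the derivatives of $G$ of orders $0$ to $3$, then
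$$|EG(T_nV)-EG(V)|\le C\delta^2\|G\|_{C^3}.$$

Let $h\in H_0$ and $x\in\mathbb R$. By 2.1.B, there is a polynomial $F$ of degree at most $m$ with
$$W(h)-x=F(Q),\qquad Y_n(h)-x=T_nF(Q).$$
We may assume $F\ne0$. No constant below depends on $F$.

Put $G(v)=\mu_v\{F\le0\}$. By Lemma 3 and 2.7.A, there is a weight
$$\omega(v)=C\exp\big(2(1+|s|^2)^{1/2}\big)(1+|v|^2)^C$$
which bounds the derivatives of $G$ of orders $0$ to $3$ and satisfies

$$\mu_v(\Gamma_t)\le t\,\omega(v).\tag{2.14}$$

Write $y_z=\Phi(z,T_NV)$ and
$$\eta_z=|T_nQ-y_z|+\sum_{2\le|\alpha|\le m}|M_\alpha|^{1/|\alpha|},\qquad\kappa=\big(\sup_zE_z\eta_z^2\big)^{1/2}.$$
Lemmas 4(b) and 6 give $E\kappa^2\le C\delta^2$.

By the binomial formula, $|T_n(Q-y)^\alpha|\le\eta_z^{|\alpha|}$ at $y=y_z$. Applying $T_n$ to the Taylor expansion of $F$, we get

$$|T_nF(Q)-F(y_z)|\le\sum_{1\le|\alpha|\le m}\eta_z^{|\alpha|}|\partial^\alpha F(y_z)|.$$

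Let $\rho(y)=\inf\{t:y\in\Gamma_t\}$. If $\eta_z<\rho(y_z)$, then $T_nF(Q)$ and $F(y_z)$ are nonzero and have the same sign. The point $y_z$ is not affected by $E_z$. So Chebyshev's inequality yields

$$\big|E_z1\{T_nF(Q)\le0\}-1\{F(y_z)\le0\}\big|\le\min\big(1,\kappa^2/\rho(y_z)^2\big),$$

where the right side is read as $1$ if $\rho(y_z)=0$.

We integrate this against $w(z,T_NS)\,dz$. Since $\kappa$ does not depend on $z$, (2.14) gives

$$\int\min(1,\kappa^2/\rho^2)\,d\mu_v\le\int_0^1\mu_v(\Gamma_{\kappa/\sqrt u})\,du\le2\kappa\,\omega(v).$$

The integral is also at most $e^{|s|}$. By Lemma 4(a),

$$|P\{Y_n(h)\le x\}-EG(T_NV)|\le Cn^{-1/2}+E\min\big(2\kappa\,\omega(T_NV),\,e^{|T_NS|}\big).\tag{2.15}$$

On the other hand, $P\{W(h)\le x\}=EG(V)$ by (2.4).

It remains to truncate. Take a smooth function $0\le\chi\le1$, with $\|\chi\|_{C^3}\le C$, which equals $1$ on $\{|s|\le\varepsilon\log n,\ |v|\le n^\varepsilon\}$ and vanishes outside twice this set. For a sufficiently small fixed $\varepsilon>0$,
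$$\|\chi G\|_{C^3}+\|\chi\omega^2\|_{C^3}\le C/\delta.$$

Since $S$ is Gaussian and $V$ has all moments, $E(1-\chi)(V)\le C/n$ and $E\omega^2(V)<\infty$. Three applications of 2.7.B, with $N$ in place of $n$, give

$$E(1-\chi)(T_NV)\le C\delta^2,\qquad E(\chi\omega^2)(T_NV)\le C,\qquad|E(\chi G)(T_NV)-E(\chi G)(V)|\le C\delta.$$

By the Cauchy–Schwarz inequality and (2.8), the function $(1-\chi)e^{|s|}$ has expectation $O(\delta)$ both at $T_NV$ and at $V$. Since $G\le e^{|s|}$, we conclude that $|EG(T_NV)-EG(V)|\le C\delta$. Likewise, the last term of (2.15) is at most
$$2(E\kappa^2)^{1/2}\big(E(\chi\omega^2)(T_NV)\big)^{1/2}+C\delta\le C\delta.$$
Hence $\Delta_n(h)\le C\delta$.

**2.8** We pass to the Poisson sample. Let $h^\theta=(\theta^kh_k)_k$. We first show that, for $h$ of order at most $m$ and $\theta>0$,

$$d_K(W(h^\theta),W(h))\le C_m|\theta-1|^{1/2}.\tag{2.16}$$

Exchanging $h$ and $h^\theta$ if necessary, assume that $\theta=\cos t$ with $0\le t<\pi/2$. Let $I_1'$ be an independent copy of $I_1$. Let $\xi_u$ be the functional $W(h)-x$ evaluated at $I_1\cos u+I_1'\sin u$.

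The process $\xi_u$ is stationary and is a trigonometric polynomial of degree at most $m$. Unless it vanishes identically, it has at most $2m$ zeros in a period. So the indicators of $\{\xi_0\le0\}$ and $\{\xi_t\le0\}$ differ with probability at most $mt/\pi$.

Given $I_1$, the variable $\xi_t$ has mean $W(h^\theta)-x$, by Mehler's formula. By hypercontractivity, its conditional centered $L^1$ and $L^2$ norms are comparable. So it lies on each side of its conditional mean, equality allowed, with conditional probability at least $c_m>0$. Hence the indicators of $\{W(h)\le x\}$ and $\{W(h^\theta)\le x\}$ differ with probability at most $mt/(\pi c_m)$. This proves (2.16).

Enlarge $H_0$ so that it contains the components of each order of its elements. Given that the Poisson sample size $N_\lambda$ equals $n\ge1$, we have $Z_\lambda(h)=Y_n(h^\theta)$ with $\theta=(n/\lambda)^{1/2}$. By subsection 2.7 and (2.16),

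$$d_K(Z_\lambda(h),W(h))\le P\{N_\lambda<\lambda/2\}+C\lambda^{1/p-1/2}+CE|N_\lambda/\lambda-1|^{1/2}.$$

The first term is at most $4/\lambda$ and the last at most $C\lambda^{-1/4}$. Theorem 1 is proved.

**2.9** To prove Theorem 2, put $S_j=n^{-j/2}\sum_{a\le n}\phi(X_a)^j$.

In case (a), $h_1=3\phi$ and $h_3=6\phi^{\otimes3}$, so that
$$Y_n(h)=S_1^3+3S_1(1-S_2)+2S_3.$$
We may assume $\mu=\nu(\phi^3)>0$. Fix $0<a<(2\mu)^{1/3}$. Outside an event of probability $O(1/n)$, both $S_2-1$ and $n^{1/2}S_3-\mu$ are $O(n^{-1/2}\log n)$.

Suppose that these bounds hold and $n$ is large. If $|S_1|\le an^{-1/6}$, then $Y_n(h)\ge(2\mu-a^3-o(1))n^{-1/2}>0$. If $S_1>an^{-1/6}$, then $S_1^2>3|1-S_2|$, and again $Y_n(h)>0$. By the classical Berry–Esseen theorem,

$$P\{Y_n(h)\le0\}\le P\{S_1<-an^{-1/6}\}+O(1/n)=\frac12-\frac{an^{-1/6}}{\sqrt{2\pi}}+O(n^{-1/2}).$$

Since $P\{W(h)\le0\}=1/2$, this proves (a).

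In cases (b) and (c), $W(h)\ge0$, whereas $Y_n(h)=S_1^2-(S_2-1)$. Put $q=4$ in case (b), and let $\delta=n^{1/q-1/2}$. The variable $(S_2-1)/\delta^2$ tends in law to a nondegenerate centered variable, normal in case (b) and stable of index $q/2$ in case (c). So, for some $a>0$ and all large $n$, the event $\{1+a^2\delta^2<S_2\le2\}$ has probability at least $a$.

Let $R_n=n^{-3/2}\sum|\phi(X_i)|^3$. Choose $q'<q$ with $2<q'\le3$ and $3/q'-3/2<1/q-1/2$. Then $ER_n^{q'/3}\le n^{1-q'/2}\nu(|\phi|^{q'})$, so $R_n/\delta\to0$ in probability.

Given the values $|\phi(X_i)|$, the summands of $S_1$ are independent and symmetric. On the above event, the Berry–Esseen theorem shows that $|S_1|\le a\delta$ with conditional probability at least $c\delta-CR_n$, where $c>0$. When both events occur, $Y_n(h)<0$. Hence $\liminf\delta^{-1}P\{Y_n(h)<0\}>0$, which proves (b) and (c).

**2.10** Finally we prove Theorem 3. We may assume $\varepsilon_k\le1$. Let $\mathscr B_0$ consist of the sequences of finite order whose kernels are finite sums of products of odd elementary functions. Let $\mathscr B$ be its completion in the norm $\sup_k\sup|h_k|/\varepsilon_k$.

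The space $\mathscr B$ is continuously embedded in $H$, and $Y_n$ and $W$ map it continuously into $L^2$. Since $d_K$ is lower semicontinuous under convergence in law, the sets
$$\mathscr F_j=\{h\in\mathscr B:\Delta_n(h)\le jn^{-1/j}\text{ for all }n\},\qquad j=1,2,\dots,$$
are closed. Any point of the unit ball outside their union has the required properties. By Baire's theorem, it suffices to show that no $\mathscr F_j$ has an interior point.

Suppose that $\mathscr F_j$ has an interior point $h$. We may take $h\in\mathscr B_0$. Fix an integer $m>2j$ and an odd elementary $\phi$ with $\nu(\phi^2)=1$. Define $h'\in\mathscr B_0$ by
$$W(h')=W(h)\,\big(1-I_1(\phi)/R\big)^m.$$
As $R\to\infty$, $h'$ tends to $h$. Fix $R$ so that $h'$ is interior to $\mathscr F_j$.

Now $W(h)$ is a polynomial in finitely many independent normal variables, one of which is $I_1(\phi)$. Restricting the others to a bounded set and $I_1(\phi)$ to a short interval about $R$, we obtain, for some $c>0$,

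$$P\{|W(h')|\le n^{-2}\}\ge cn^{-2/m}.\tag{2.17}$$

Choose a subset of $[0,1/2)$ of positive measure on which all the elementary functions entering $h'$ are constant. For large $n$, take two disjoint parts of it, each of measure $n^{-2}/4$. Let $\psi_n$ equal $\varepsilon$ on one part, $-\varepsilon$ on the other, and $0$ on the rest of $[0,1/2]$. Extend it to an odd function.

Let $h''$ be obtained from $h'$ by adding $\psi_n$ to $h_1'$. If $\varepsilon>0$ is small and fixed, then $h''\in\mathscr F_j$ for all these $n$.

The sample rarely meets the support of $\psi_n$, so $P\{Y_n(h'')\ne Y_n(h')\}\le1/n$. But $W(h'')$ is the sum of $W(h')$ and an independent normal variable of standard deviation $\varepsilon/n$. Therefore $P\{|W(h'')|\le n^{-2}\}\le1/(\varepsilon n)$. Comparison with (2.17) gives

$$cn^{-2/m}\le2\Delta_n(h')+2\Delta_n(h'')+C/n\le4jn^{-1/j}+C/n.$$

This is false for large $n$, because $m>2j$. Theorem 3 is proved.

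## APPENDIX

**0.1** We prove 2.7.A. Let $K$ be the number of multi-indices with $1\le|\alpha|\le m$. The zeros of $F$ form a null set.

If $y\in\Gamma_t$ and $F(y)\ne0$, then $|F(y)|\le(Kt)^{|\alpha|}|\partial^\alpha F(y)|$ for some such $\alpha$. Take one with the least $|\alpha|$, and write $\partial^\alpha=\partial_j\partial^\beta$. By minimality, the polynomial $f=\partial^\beta F$ satisfies
$$|f(y)|\le Kt\,|\partial_jf(y)|,\qquad\partial_jf(y)\ne0.$$

Restrict $f$ to the line through $y$ in direction $j$. The identity $f'/f=\sum_\zeta(y_j-\zeta)^{-1}$, where $\zeta$ runs over the complex roots, shows that $y_j$ is within $mKt$ of a root. Such points occupy length at most $2m^2Kt$ on each line. Apply Fubini's theorem and sum over $\beta$ and $j$.

**0.2** We prove 2.7.B by Lindeberg's method. The components of $V$ have the form $I_k(f)$, and the constants below depend only on their number, their orders and bounds for the norms $\|f\|_p$. By conditioning on finite partitions of $\mathscr X$ and passing to the limit in $L^2$, we may assume that all the kernels are built from a finite orthonormal system $e$ of centered simple functions.

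By (2.1), $T_nI_k(f)$ is then $n^{-k/2}$ times a sum of values of a multilinear form at the vectors $\xi_a=e(X_a)$. Replace the $\xi_a$, one at a time, by independent standard normal vectors $\zeta_a$.

At step $a$ we compare $A+n^{-1/2}L\xi_a$ with $A+n^{-1/2}L\zeta_a$, where the vector $A$ and the linear map $L$ are independent of $\xi_a$ and $\zeta_a$. The first two moments agree. With $p'=\min(p,3)$, Taylor's formula bounds the change in the expectation of $G$ by
$$C\|G\|_{C^3}\,n^{-p'/2}\big(E|L\xi_a|^{p'}+E|L\zeta_a|^{p'}\big).$$

These two moments are bounded. Indeed, each value of the form at a mixture of $\xi$'s and $\zeta$'s with distinct indices has $L^p$ norm at most $C\|f\|_p$, by hypercontractivity in the $\zeta$'s and Jensen's inequality. A component of $L\xi_a$ or $L\zeta_a$ is $n^{-(k-1)/2}$ times a sum of $O(n^{k-1})$ such values. We apply Burkholder's inequality $\|\sum d_b\|_p^2\le C\sum\|d_b\|_p^2$ for martingale differences to the largest index other than $a$, then to the next largest, and so on. This gives the bound.

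The $n$ steps together therefore cost at most $C\|G\|_{C^3}n^{1-p'/2}\le C\|G\|_{C^3}\delta^2$.

Let $V^*$ be the vector obtained after all the replacements, and realize $V$ by putting $I_1(e)=n^{-1/2}\sum\zeta_a$. For a component of order $k$,
$$E(V_j^*)^2=EV_j^*V_j=n^{-k}(n)_k\,EV_j^2.$$
Hence $E|V^*-V|\le Cn^{-1/2}\le C\delta^2$, and 2.7.B follows.
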